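# A short proof of Zaslavski's characterization of the strong turnpike property

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a class of continuous, coercive, nonautonomous integrands which are convex in the velocity, Zaslavski showed that the strong turnpike property is equivalent to three conditions on good functions, overtaking optimal functions and approximate solutions. We give a short proof of this theorem under its original hypotheses. The only nonelementary tool is Tonelli's compactness and lower semicontinuity theorem. The proof rests on one inequality: on every interval, a bounded minimal function costs no more than any other function, whatever its endpoints, plus a fixed constant. We also recover the stability of the turnpike under small perturbations of the integrand.

*Mathematics subject classification:* 49J99.

*Keywords and phrases:* good function, minimal function, overtaking optimality, turnpike property.

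## 1. Introduction and main results

This paper concerns approximate solutions, on long time intervals, of the problems

$$
\text{(P)}\qquad I^f(T_1,T_2,v):=\int_{T_1}^{T_2}f(t,v(t),v'(t))\,dt\to\min,\qquad v(T_1)=p,\quad v(T_2)=q .
$$

Here $0\le T_1<T_2$ and $v:[T_1,T_2]\to\mathbb R^n$ is absolutely continuous (a.c.). On $[0,\infty)$, "a.c." will mean locally absolutely continuous. Let $U^f(T_1,T_2,p,q)$ be the infimum in (P), and define the *excess* of $v$ by

$$
\Delta^f(T_1,T_2,v)=I^f(T_1,T_2,v)-U^f(T_1,T_2,v(T_1),v(T_2)).
$$

A turnpike is a single curve which all functions of small excess follow, except near the ends of their intervals. The notion comes from the theory of economic growth; see the monograph [8] and the surveys [3, 5]. Zaslavski [9] found necessary and sufficient conditions for a strong form of this behaviour, and our aim is to simplify his proof.

We work in the setting of [9]. Fix $a>0$ and an increasing function $\psi:[0,\infty)\to[0,\infty)$ which tends to infinity. The class $\mathcal M$ consists of the continuous functions $f:[0,\infty)\times\mathbb R^n\times\mathbb R^n\to\mathbb R$ with the following properties.

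- **(A.i)** $f$ is bounded whenever $(x,u)$ is restricted to a bounded set.
- **(A.ii)** $f(t,x,u)\ge\max\{\psi(|x|),\psi(|u|)|u|\}-a$ everywhere.
- **(A.iii)** Given $M,\epsilon>0$, there are $\Gamma,\delta>0$ such that $|f(t,x_1,u)-f(t,x_2,u)|\le\epsilon\max_i f(t,x_i,u)$ whenever $t\ge0$, $|x_i|\le M$, $|x_1-x_2|\le\delta$ and $|u|\ge\Gamma$.
- **(A.iv)** On bounded sets of pairs $(x,u)$, the functions $f(t,\cdot,\cdot)$, $t\geq0$, are uniformly equicontinuous.

The topology of $\mathcal M$ comes from the uniformity with base $E(N,\epsilon,\lambda)$, where $N,\epsilon>0$ and $\lambda>1$. A pair $(f,g)$ belongs to $E(N,\epsilon,\lambda)$ if $|f-g|\le\epsilon$ wherever $|x|,|u|\le N$, and $\lambda^{-1}\le(|f|+1)/(|g|+1)\le\lambda$ wherever $|x|\le N$.

Let $x:[0,\infty)\to\mathbb R^n$ be a.c. It is called

- *good* if $T\mapsto I^f(0,T,x)-I^f(0,T,y)$ is bounded above for every a.c. $y$;
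- *overtaking optimal* if $\limsup_{T\to\infty}[I^f(0,T,x)-I^f(0,T,y)]\le0$ for every a.c. $y$ with $y(0)=x(0)$;
- *minimal* if $\Delta^f(0,T,x)=0$ for all $T>0$.

The integrand $f$ has the *strong turnpike property* (STP), with a bounded a.c. function $X:[0,\infty)\to\mathbb R^n$ as turnpike, if for all $K,\epsilon>0$ there are $\delta,L>0$ with the following property. Whenever $T_1\geq0$, $T_2\ge T_1+2L$, and an a.c. function $v$ satisfies

$$
|v(T_1)|,\,|v(T_2)|\le K,\qquad \Delta^f(T_1,T_2,v)\le\delta, \tag{1.1}
$$

there are $\tau_1\in[T_1,T_1+L]$ and $\tau_2\in[T_2-L,T_2]$ such that

$$
|v-X|\le\epsilon\ \text{ on }[\tau_1,\tau_2],\qquad \tau_i=T_i\ \text{ if }\ |v(T_i)-X(T_i)|\le\delta\quad(i=1,2). \tag{1.2}
$$

**Theorem 1.1** (Zaslavski [9, Theorem 1.3]). *Let $f\in\mathcal M$ be convex in $u$, and let $X:[0,\infty)\to\mathbb R^n$ be bounded and a.c. Then $f$ has (STP) with turnpike $X$ if and only if all of the following hold.*

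**(P1)** *Any two good functions $v_1,v_2$ satisfy $|v_1(t)-v_2(t)|\to0$ as $t\to\infty$.*

**(P2)** *$X$ is overtaking optimal, and no other overtaking optimal function starts at $X(0)$.*

**(P3)** *For all $K,\epsilon>0$ there are $\gamma,l>0$ such that, if $T\ge0$ and an a.c. function $w$ satisfies $|w(T)|,|w(T+l)|\le K$ and $\Delta^f(T,T+l,w)\le\gamma$, then $|w(\tau)-X(\tau)|\le\epsilon$ for some $\tau\in[T,T+l]$.*

The proof in [9] takes about twenty pages and depends on two further papers. From [6] it takes the construction of good functions, the uniform boundedness of approximate solutions and the continuity of $U^f$. From [7] it takes the necessity of (P1) and (P3), and a basic lemma for intervals far from the origin. None of these results is assumed here.

The simplification has two sources. First, Lemma 3.2 compares a bounded minimal function with arbitrary competitors, with no condition at either endpoint. Its proof takes a few lines, and it replaces both the construction of good functions and the theory of uniform boundedness. Second, in the basic lemma we close each approximate solution up to a function which equals $X$ outside an interval, *before* passing to a limit. All limits are then taken on the fixed domain $[0,\infty)$. Moving endpoints need no analysis, and (P3) is not needed for that lemma.

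Several ideas are borrowed. Comparison estimates up to an additive constant go back to Leizarowitz [4]. The closest one to Lemma 3.2 is [9, Proposition 2.2(3)], taken from [6], which concerns specially constructed functions and competitors starting in a given ball. Corollary 3.3(iii) is [9, Proposition 4.1]. The plan of proving a basic lemma, with (P2) entering through compactness, and then applying (P3) is that of [9]. Splicing infinitely many arcs into one function is also a device familiar from Zaslavski's work.

For completeness we prove the following as well. With Theorem 1.1, it gives the extension stated in [9, Theorem 7.1].

**Theorem 1.2.** *Let $f\in\mathcal M$ have (STP) with turnpike $X$, and let $K,\epsilon>0$. Then there are $\delta,L>0$ and a neighborhood $\mathcal U$ of $f$ in $\mathcal M$ with the following property. If $g\in\mathcal U$, $T_1\ge0$, $T_2\ge T_1+2L$, and an a.c. function $v$ satisfies (1.1) with $g$ in place of $f$, then (1.2) holds for some $\tau_1\in[T_1,T_1+L]$ and $\tau_2\in[T_2-L,T_2]$.*

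Theorem 1.1 is proved in Sections 2–6, and Theorem 1.2 in Section 7.

## 2. Auxiliary results

Fix $f\in\mathcal M$ and omit the superscript $f$. In Sections 2–6, $f$ is convex in $u$. Adding a constant to $f$ affects none of the properties in Theorem 1.1, so we add $a$ and assume that

$$
f(t,x,u)\ge\max\{\psi(|x|),\psi(|u|)|u|\}\ge0. \tag{2.1}
$$

Put

$$F(r)=\sup\{f(t,x,u):t\ge0,\ |x|,|u|\le2r\},$$

which is finite by (A.i). On an interval of length at least $1$, the affine function joining two points of norm at most $r$ costs at most $F(r)$ per unit time.

Apply (A.iii) for large $|u|$ and (A.iv) for the remaining $u$. This gives, for all $M,\theta>0$, a number $\delta>0$ such that

$$
f(t,x_2,u)\le(1+\theta)f(t,x_1,u)+\theta\qquad\text{if } |x_1|,|x_2|\le M,\ |x_1-x_2|\le\delta, \tag{2.2}
$$

for all $t$ and $u$. Fix $\rho>0$ with $\psi(\rho)\ge1$. Then $|u|\le\rho+f(t,x,u)$, so

$$
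|v(t)-v(s)|\le\rho(t-s)+I(s,t,v)\qquad(s<t). \tag{2.3}
$$

An improvement of $v$ on a subinterval is an improvement on the whole interval. Hence *the excess does not increase under restriction*. We use this without further comment.

Call an a.c. function $v$, defined on an interval of length at least $1$, *$B$-tame* if $|v|\le B$ and $I(t,t+1,v)\le B$ for every unit interval in its domain. Call it *tame* if it is $B$-tame for some $B$. A bound $m$ on the unit costs alone makes $v$ $B$-tame with $B$ depending only on $m$. Indeed, by (2.1) each unit interval then contains a point where $\psi(|v|)\le m$, and (2.3) applies.

The first lemma allows us to move endpoints at little cost.

**Lemma 2.1.** *Let $v_k:[S_k,T_k]\to\mathbb R^n$ be $B$-tame, with $T_k-S_k\ge2$. Suppose that $p_k-v_k(S_k)\to0$ and $q_k-v_k(T_k)\to0$. Then for large $k$ there are a.c. functions $w_k$ on $[S_k,T_k]$ such that*

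$$
w_k(S_k)=p_k,\quad w_k(T_k)=q_k,\quad \sup|w_k-v_k|\to0,\quad I(S_k,T_k,w_k)\le I(S_k,T_k,v_k)+o(1).
$$

*In particular, $U(S_k,T_k,p_k,q_k)\le I(S_k,T_k,v_k)+o(1)$.*

*Proof.* We omit the index $k$. Let $\lambda=\max\{|p-v(S)|,|q-v(T)|,1/k\}$. Then $\lambda\to0$, and we may assume that $\lambda\le1$. Let $z$ be the continuous function which equals $v$ on $[S+1,T-1]$, is affine on the two remaining unit intervals, and satisfies

$$
z(S)=v(S)+\frac{p-v(S)}{\lambda},\qquad z(T)=v(T)+\frac{q-v(T)}{\lambda}.
$$

The function $w=(1-\lambda)v+\lambda z$ has the required endpoints and equals $v$ on $[S+1,T-1]$. Moreover, $|z|,|w|\le B+1$ and $|w-v|\le\lambda(2B+1)$.

Fix $\theta>0$. For large $k$, convexity and (2.2) give, almost everywhere on the two end intervals,

$$
f(t,w,w')\le(1-\lambda)f(t,w,v')+\lambda f(t,w,z')\le(1+\theta)f(t,v,v')+\theta+\lambda F(B+1).
$$

Thus $I(S,T,w)-I(S,T,v)\le2(\theta B+\theta+\lambda F(B+1))$. Since $\theta$ is arbitrary, the lemma follows. □

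We quote one classical result. Its compactness assertion comes from the superlinear growth in (2.1), and its inequality from convexity; see [1] and [2, Chapters 10 and 11].

**Proposition 2.2** (Tonelli). *Let $f$ be continuous, convex in $u$, and satisfy (2.1). Every uniformly bounded sequence of a.c. functions on $[0,T]$ with bounded costs has a subsequence $w_k$ which converges uniformly to an a.c. function $w$, with $I(0,T,w)\le\liminf I(0,T,w_k)$.*

**Lemma 2.3.** *Let $w_k:[0,T_k]\to\mathbb R^n$ be uniformly bounded a.c. functions, with $T_k\to\infty$ and $\Delta(0,T_k,w_k)\to0$. Then a subsequence converges locally uniformly on $[0,\infty)$ to a bounded minimal function.*

*Proof.* Suppose that $|w_k|\le M$. For each integer $T\ge2$, comparison with an affine function gives $I(0,T,w_k)\le TF(M)+o(1)$. Proposition 2.2 and a diagonal argument give a subsequence with a locally uniform a.c. limit $w$, such that for all these $T$,

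$$
I(0,T,w)\le\liminf I(0,T,w_k)=\liminf U(0,T,w_k(0),w_k(T)).
$$

Any function $z$ of finite cost on $[0,T]$ is tame. If $z$ has the same endpoints as $w$, Lemma 2.1 with $v_k=z$ shows that the right-hand side is at most $I(0,T,z)$. Hence $w$ is minimal. □

## 3. Minimal and overtaking optimal functions

**Lemma 3.1.** *If $v$ is good or overtaking optimal, then it has finite cost on compact intervals and $\liminf_{t\to\infty}|v(t)|<\infty$. If $v$ is overtaking optimal, then it is minimal.*

*Proof.* Comparison with the constant function $v(0)$ gives $I(0,T,v)=O(T)$ as $T\to\infty$. By (2.1), this excludes $|v(t)|\to\infty$. If $\Delta(0,T,v)>0$, a change of $v$ inside $(0,T)$ lowers the cost on every longer interval $[0,T']$ by the same positive amount. Then $v$ is not overtaking optimal. □

The next lemma is the key estimate.

**Lemma 3.2.** *Let $X$ be a bounded minimal function. Then $X$ is tame, and there is $C\geq0$ such that*

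$$
I(S,T,X)\le I(S,T,y)+C \tag{3.1}
$$

*for all $0\le S\le T$ and all a.c. functions $y$ on $[S,T]$.*

*Proof.* Let $M=\sup|X|$ and $c=F(M)$. By minimality, $X$ costs at most $c$ on each unit interval. So $X$ is tame, and $I(s,t,X)\le c(t-s+1)$ whenever $s\le t$.

Choose $R\ge M$ with $\psi(R)\ge c$. While $|y|>R$, the function $y$ costs at least $c$ per unit time. If there is no time in $[S+1,T]$ at which $|y|\le R$, then (3.1) holds with $2c$ in place of $C$. Otherwise let $s$ and $t$ be the first and last such times. Then

$$
I(S,s,X)\le I(S,s,y)+2c,\qquad I(t,T,X)\le I(t,T,y)+c.
$$

Extend $y|_{[s,t]}$ by affine pieces to a function on $[s-1,t+1]$ with the same endpoints as $X$. Minimality gives

$$
I(s,t,X)\le I(s-1,t+1,X)\le I(s,t,y)+2F(R).
$$

Adding the three inequalities gives (3.1) with $C=3c+2F(R)$. □

**Corollary 3.3.** *Let $X$ be a bounded minimal function.*

(i) *If $y$ is a.c. and $\liminf_{T\to\infty}[I(0,T,y)-I(0,T,X)]<\infty$, then $y$ is good and tame. In particular, $X$ is good.*

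(ii) *For every $K>0$ there is $B>0$ such that each a.c. function $v$ on $[S,T]$ with $T-S\ge2$, $|v(S)|,|v(T)|\le K$ and $\Delta(S,T,v)\le1$ is $B$-tame.*

(iii) *If (P1) holds, then $X$ is overtaking optimal.*

*Proof.* Let $[s,t]\subset[S,T]$. Applying (3.1) on $[S,s]$ and on $[t,T]$, we see that

$$
I(S,T,y)\le I(S,T,X)+m\quad\Longrightarrow\quad I(s,t,y)\le I(s,t,X)+m+2C. \tag{3.2}
$$

(i) For some $m$, the premise of (3.2) holds with $S=0$ and arbitrarily large $T$. So its conclusion holds for all $s\le t$. Thus $y$ is tame, because $X$ is. Also $I(0,T,y)\le I(0,T,z)+m+3C$ for all $T$ and all a.c. $z$, by (3.1). Thus $y$ is good.

(ii) Compare $v$ with the function which has the same endpoints, equals $X$ on $[S+1,T-1]$, and is affine on the two end intervals. This gives the premise of (3.2) for $y=v$, with $m=2F(K+\sup|X|)+1$. The conclusion of (3.2) bounds the unit costs of $v$.

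(iii) Otherwise there are $\eta>0$, times $T_k\to\infty$, and an a.c. function $y$ with $y(0)=X(0)$ and $I(0,T_k,y)\le I(0,T_k,X)-\eta$. By (i), $X$ and $y$ are good and $y$ is tame. So $y(T_k)-X(T_k)\to0$ by (P1). Lemma 2.1 now gives

$$
I(0,T_k,X)=U(0,T_k,X(0),X(T_k))\le I(0,T_k,y)+o(1),
$$

a contradiction. □

## 4. (STP) implies (P1), (P2) and (P3)

Assume that $f$ has (STP) with turnpike $X$. Property (P3) is immediate, with $\gamma=\delta$ and $l=2L$.

*Proof of (P1).* Let $v$ be good. By Lemma 3.1 we may fix $K>\liminf_{t\to\infty}|v(t)|$. Given $\epsilon>0$, take $\delta,L$ from (STP).

We claim that $\Delta(S,T,v)\le\delta$ for all $T>S$, once $S$ is large enough. Otherwise there are disjoint intervals $[S_k,T_k]$, going to infinity in increasing order, on each of which the excess is greater than $\delta$. Improving $v$ on all of them gives an a.c. function $y$ with $I(0,T_k,y)\le I(0,T_k,v)-k\delta$. This is impossible, since $v$ is good.

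Therefore (1.1) holds for some $T_1$ and arbitrarily large $T_2$. By (STP), $|v-X|\le\epsilon$ on $[T_1+L,\infty)$. Thus $v(t)-X(t)\to0$ for every good $v$, which gives (P1). □

*Proof of (P2).* Choose $w_k$ on $[0,k]$ with the same endpoints as $X$ and with $\Delta(0,k,w_k)\le1/k$. For any given $\epsilon$ and all large $k$, (1.2) holds with $\tau_1=0$ and $\tau_2=k$. Hence $\sup_{[0,k]}|w_k-X|\to0$. So $X$ is minimal by Lemma 2.3, and overtaking optimal by (P1) and Corollary 3.3(iii).

Let $v$ be overtaking optimal with $v(0)=X(0)$. By Lemma 3.1, $v$ is minimal, and there is $K$ such that $|v(0)|,|v(T)|\le K$ for arbitrarily large $T$. Apply (STP) on these intervals $[0,T]$, where $\tau_1=0$. We obtain $|v-X|\le\epsilon$ on $[0,\infty)$ for every $\epsilon>0$. So $v=X$. □

## 5. The basic lemma

**Lemma 5.1.** *Let $X$ be bounded and a.c., and assume (P1) and (P2). For every $\epsilon>0$ there is $\delta_0>0$ such that, if $T-S\ge2$ and an a.c. function $v$ satisfies*

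$$
|v(S)-X(S)|\le\delta_0,\qquad |v(T)-X(T)|\le\delta_0,\qquad \Delta(S,T,v)\le\delta_0,
$$

*then $|v-X|\le\epsilon$ on $[S,T]$.*

*Proof.* By Lemma 3.1, $X$ is minimal. Call a sequence of a.c. functions $v_k:[S_k,T_k]\to\mathbb R^n$, with $T_k-S_k\ge2$, *pinned* if

$$
v_k(S_k)-X(S_k)\to0,\qquad v_k(T_k)-X(T_k)\to0,\qquad \Delta(S_k,T_k,v_k)\to0.
$$

If the lemma failed, there would be a pinned sequence with $\sup|v_k-X|>\epsilon$ for all $k$. So it suffices to show that every pinned sequence has a subsequence along which $\sup|v_k-X|\to0$.

*Closing up.* By Corollary 3.3(ii) and Lemma 3.2, there is $B$ such that $X$, and $v_k$ for all large $k$, are $B$-tame. Apply Lemma 2.1 twice: first to give $v_k$ the endpoints of $X$, then to give $X$ the endpoints of $v_k$. We obtain functions $w_k$ with the same endpoints as $X$, such that $\sup|w_k-v_k|\to0$ and

$$
I(S_k,T_k,w_k)\le I(S_k,T_k,v_k)+o(1)=U(S_k,T_k,v_k(S_k),v_k(T_k))+o(1)\le I(S_k,T_k,X)+o(1).
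$$

Extend $w_k$ to $[0,\infty)$ by setting $w_k=X$ outside $[S_k,T_k]$. Then $w_k(0)=X(0)$ and the $w_k$ are uniformly bounded. Since $X$ is minimal,

$$
\eta_k:=I(S_k,T_k,w_k)-I(S_k,T_k,X)\to0,\qquad \Delta(0,T,w_k)=\eta_k\quad\text{for all }T\ge T_k.
$$

It remains to show that $\sup_{[0,\infty)}|w_k-X|\to0$ along a subsequence.

*The case $S_k\to\infty$.* Pass to a subsequence with $T_k<S_{k+1}$ and $\sum\eta_k<\infty$. Let $y$ equal $w_k$ on each $[S_k,T_k]$, and $X$ elsewhere. Then

$$
I(0,T_k,y)-I(0,T_k,X)=\eta_1+\dots+\eta_k
$$

is bounded. By Corollary 3.3(i), both $y$ and $X$ are good. Hence $y(t)-X(t)\to0$ by (P1), which means that $\sup|w_k-X|\to0$.

*The general case.* Apply Lemma 2.3 to $w_k$ on $[0,k+T_k]$. A subsequence converges locally uniformly to a bounded minimal function $w$ with $w(0)=X(0)$. By Corollary 3.3(iii), $w$ is overtaking optimal, so $w=X$ by (P2).

After passing to a further subsequence and relabelling, we have $|w_k-X|\le1/k$ on $[0,k]$. The restrictions of $w_k$ to $[k,k+T_k]$ now form a pinned sequence whose left endpoints tend to infinity. By the previous case, $\sup_{[k,k+T_k]}|w_k-X|\to0$ along a subsequence. Since $w_k=X$ beyond $k+T_k$, the proof is complete. □

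## 6. Proof of Theorem 1.1

Necessity was proved in Section 4. Assume (P1)–(P3), so that $X$ is minimal, and let $K,\epsilon>0$. Take $\delta_0$ from Lemma 5.1 and $B$ from Corollary 3.3(ii). Take $\gamma,l$ from (P3), applied with $B,\delta_0$ in place of $K,\epsilon$. Set

$$
\delta=\min\{1,\delta_0,\gamma\},\qquad L=l+1.
$$

Let $T_2\ge T_1+2L$, and let $v$ satisfy (1.1). Then $|v|\le B$, so (P3) gives $\tau_1\in[T_1,T_1+l]$ and $\tau_2\in[T_2-l,T_2]$ with $|v(\tau_i)-X(\tau_i)|\le\delta_0$. If $|v(T_i)-X(T_i)|\le\delta$, we take $\tau_i=T_i$ instead. In all cases $\tau_2-\tau_1\ge2$ and $\Delta(\tau_1,\tau_2,v)\le\delta_0$. Lemma 5.1 on $[\tau_1,\tau_2]$ gives (1.2). □

## 7. Proof of Theorem 1.2

Convexity is not assumed in this section. We show that an approximate solution for $g$ is also one for $f$ on suitable intervals of bounded length.

Add $a$ to every integrand, keeping the original topology. Then (2.1) and (2.3) hold for all integrands. We still define $F$ by means of $f$. For all $N,\theta>0$, every $g$ in some neighborhood of $f$ satisfies

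$$
|f-g|\le\theta(1+\min\{f,g\})\qquad\text{wherever }|x|\le N. \tag{7.1}
$$

To see this, use $E(N',\theta,1+\theta)$, with $N'\ge N$ so large that the original integrands are nonnegative for $|u|\ge N'$.

Choose $R\ge K$ with $\psi(R)\ge F(0)+2$. Let $\delta_0\le1$ and $L\ge1$ be constants of (STP) for $f$, corresponding to $R$ and $\epsilon$. Put

$$
\delta=\delta_0/3,\qquad \ell=2F(R)+3,\qquad \Lambda=4L+2\ell,\qquad m=\Lambda(F(R)+1)+1.
$$

Let $\mathcal U$ be a neighborhood of $f$ in which $|f-g|\le1$ for $|x|,|u|\le2R$, and in which (7.1) holds with $N=R+\rho\Lambda+m$ and $\theta=\delta/(\Lambda+m)$. Let $g,T_1,T_2,v$ be as in the theorem.

The closed set $A=\{t\in[T_1,T_2]:|v(t)|\le R\}$ contains $T_1$ and $T_2$. Its gaps have length at most $\ell$. Indeed, on a gap $(s,t)$ of length at least $2$, compare $v$ with the function which moves affinely from $v(s)$ to $0$ in unit time, stays there, and moves affinely to $v(t)$ in unit time. This gives

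$$
(F(0)+2)(t-s)\le I^g(s,t,v)\le(F(0)+1)(t-s)+2(F(R)+1)+1,
$$

so $t-s\le\ell$.

Define $\tau_1=T_1$ if $|v(T_1)-X(T_1)|\le\delta$, and $\tau_1=T_1+L$ otherwise. Define $\tau_2$ symmetrically, and fix $t\in[\tau_1,\tau_2]$. Let $s_1$ be the last point of $A$ in $[T_1,t-2L]$, or $T_1$ if $t-2L<T_1$. Let $s_2$ be the first point of $A$ in $[t+2L,T_2]$, or $T_2$ if $t+2L>T_2$. Then $2L\le s_2-s_1\le\Lambda$.

Let $z$ be any a.c. function on $[s_1,s_2]$ with the same endpoints as $v$ and with $\Delta^f(s_1,s_2,z)\le1$. Comparison with an affine function gives $I^g(s_1,s_2,v)\le m$ and $I^f(s_1,s_2,z)\le m$. By (2.3), $|v|,|z|\le N$ on $[s_1,s_2]$. By (7.1), the $f$-cost and the $g$-cost of each of these two functions differ by at most $\delta$. Hence

$$
I^f(s_1,s_2,v)\le I^g(s_1,s_2,v)+\delta\le I^g(s_1,s_2,z)+2\delta\le I^f(s_1,s_2,z)+3\delta .
$$

Taking the infimum over $z$ gives $\Delta^f(s_1,s_2,v)\le\delta_0$.

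By construction, for each $i$ either $|t-s_i|\ge L$, or $s_i=T_i$ and $|v(s_i)-X(s_i)|\le\delta_0$. So (STP) for $f$ on $[s_1,s_2]$ yields $|v(t)-X(t)|\le\epsilon$. This proves (1.2). □
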